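# Exact Tightness of the $\sqrt{T\gamma_T\log T}$ Bayesian Regret Bound for Thompson Sampling and PIMS

Claude

*Autonomous unpublished manuscript*

## Abstract

On a continuous domain, Thompson sampling (TS) and probability of improvement from the maximum of a sample path (PIMS) have Bayesian cumulative regret (BCR) $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain. The $\log T$ has been removed on finite domains, and on continuous domains it enters only through a discretization in the proof. We show that it is nevertheless necessary. For one stationary kernel on $[0,1]^d$ and noise variance $\sigma^2$, every algorithm has BCR at least $(1-o(1))\sigma\sqrt{dT\gamma_T\log T}$ along a sequence of horizons. We then show that TS and PIMS satisfy an upper bound with the same leading constant for every stationary kernel under the usual smoothness assumption. Finally, no kernel can force the logarithm at all horizons: the BCR of TS is always at most $3\sigma\sqrt{dT\gamma_T}$ for infinitely many $T$.

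## 1 Introduction

Bayesian optimization (BO) maximizes an expensive black-box function using a Gaussian process (GP) model. Its general guarantees are stated in terms of the maximum information gain (MIG) $\gamma_T$. The classical analyses of GP upper confidence bound (GP-UCB) and TS give regret of order $\sqrt{T\gamma_T\log T}$ (Srinivas et al., 2010; Russo and Van Roy, 2014).

Takeno et al. (2024) showed that, on a finite domain $\mathcal X$, TS and PIMS achieve $O(\sqrt{T\gamma_T\log|\mathcal X|})$. Their proof bounds the second moment of a random confidence parameter and needs no union bound over time. On a continuous domain, they apply this argument to a grid of polynomial size, and $\log T$ returns. Neither algorithm uses the grid, so one may suspect that this logarithm is also an artifact of the proof.

This paper determines how far the continuous-domain bound can be improved under its own assumptions. The order cannot be improved by any algorithm. The leading constant can be reduced to $\sigma\sqrt d$, and no further.

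| | TS | PIMS | Best algorithm for each $T$ |
|---|---|---|---|
| Known bound on $\limsup_T \mathrm{BCR}_T/\sqrt{T\gamma_T\log T}$ | $\sqrt{4dC_1}$ | $\sqrt{5dC_1}$ | $\sqrt{4dC_1}$ |
| Maximum of this $\limsup$ over kernels | ★ $\sigma\sqrt d$ | ★ $\sigma\sqrt d$ | ★ $\sigma\sqrt d$ |
| $\liminf_T \mathrm{BCR}_T/\sqrt{T\gamma_T}$, every kernel | ★ $\le3\sigma\sqrt d$ | not determined | ★ $\le3\sigma\sqrt d$ |

**Table 1.** Results for stationary kernels on $[0,1]^d$ under Assumption 2.1. The first row follows from Theorems 3.2 and 4.2 of Takeno et al. (2024), with $C_1=2/\log(1+\sigma^{-2})>2\sigma^2$. Entries marked ★ are proved here.

The main difficulty is to match the constants. The lower bound must show that adaptive search recovers only a vanishing fraction of the value hidden in a weak high-frequency component of the objective. The upper bound must count the possible locations of the maximizer with the exact exponent. A grid at the posterior's finest resolution has about $t^{d/2}$ points, but we show that only about $t^{d/4}$ of them matter.

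We make three contributions.

1. We construct a stationary kernel for which every algorithm has BCR $\Omega(\sqrt{T\gamma_T\log T})$ on infinitely many intervals of horizons of the form $[N,N^{1+\theta}]$ (Theorem 3.1).
2. We prove upper bounds for unmodified TS and PIMS with the matching leading constant, and we determine how this constant decreases with additional smoothness (Theorem 4.1 and Corollary 4.1).
3. We prove that, for TS, the logarithm disappears on average over the scales of $\gamma_T/T$ (Theorem 5.1). Hence any matching lower bound must omit infinitely many horizons.

## 2 Background

### 2.1 Problem Statement

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $f\sim\mathcal{GP}(0,k)$. The kernel is stationary and normalized:
$$k(x,x')=\kappa(x-x'),\qquad \kappa(u)=\int e^{i\omega^\top u}\,\Lambda(d\omega),$$
where $\Lambda$ is a symmetric probability measure.

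At iteration $t$, a possibly randomized algorithm selects $x_t$ and observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Let $\mathcal D_t=\{(x_i,y_i)\}_{i\le t}$. We write $\mu_t$ and $\sigma_t^2$ for the posterior mean and variance, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal D_{t-1}]$.

Both algorithms of interest draw a path $g_t\sim p(f\mid\mathcal D_{t-1})$, with maximizer $z_t$ and maximum $g_t^*$. They select
$$\text{TS: }x_t=z_t,\qquad\text{PIMS: }x_t=\operatorname*{arg\,min}_{x\in\mathcal X}\frac{g_t^*-\mu_{t-1}(x)}{\sigma_{t-1}(x)}.$$
Ties are broken by a fixed measurable rule.

### 2.2 Performance Measure

Let $x^*$ maximize $f$, and let $K_T$ be the kernel matrix of $x_1,\dots,x_T$. Define
$$r_t=\mathbb E[f(x^*)-f(x_t)],\qquad \mathrm{BCR}_T=\sum_{t\le T}r_t,\qquad \gamma_T=\max_{x_1,\dots,x_T}\tfrac12\log\det(I+\sigma^{-2}K_T).$$
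Let $\mathrm{BCR}_T^*$ be the infimum of $\mathrm{BCR}_T$ over all algorithms, which may know $k$, $\sigma$ and $T$.

We adopt the smoothness condition used by Takeno et al. (2024).

**Assumption 2.1.** The paths of $f$ are differentiable. For some $a\ge1$ and $b>0$, we have $\Pr(\sup_{\mathcal X}|\partial_jf|>L)\le ae^{-(L/b)^2}$ for all $L>0$ and $j\le d$.

This implies $\mathbb E(f(x)-f(x'))^2\le L_k^2\|x-x'\|^2$ for a constant $L_k$. Fatou's lemma then gives $\int\|\omega\|^2\Lambda(d\omega)<\infty$.

**Definition 2.1.** For $s\in[1,2]$, let $\mathcal K_s$ be the class of kernels as above that satisfy Assumption 2.1 and $\int\|\omega\|^{2s}\Lambda(d\omega)<\infty$. Put
$$c_s=d(2-s)/s.$$

Thus $\mathcal K_1$ imposes nothing beyond Assumption 2.1, and $c_1=d$. The class $\mathcal K_2$ contains the squared exponential (SE) kernel and the Matérn kernels with $\nu>2$.

Constants $C$ may change from line to line. Unless stated otherwise, they and the $o(1)$ terms may depend on $k$, $\mathcal X$, $\sigma$ and $s$, but not on the algorithm.

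### 2.3 Related Work

The bound $O(\sqrt{T\gamma_T\log T})$ also holds for randomized GP-UCB (Takeno et al., 2023). For particular smooth kernels, much better rates are known. Iwazaki (2025) and Takeno and Iwazaki (2026) obtain high-probability $\tilde O(\sqrt T)$ bounds, and Zheng (2026) obtains BCR $O(\sqrt T\log\log T)$ for the SE kernel. The accompanying Bayesian lower bounds are $\Omega(\sqrt T)$ (Scarlett, 2018; Zheng, 2026). These results do not decide whether the general bound needs its logarithm.

In the frequentist setting, Ma and Scarlett (2026) prove a general minimax lower bound $\Omega(\sqrt{T\gamma_T/\log T})$, and $\Omega(\sqrt{T\gamma_T})$ under a growth condition. Wang et al. (2026) show that the frequentist simple regret of TS needs a square-root logarithm for a Matérn kernel. Our lower bound is Bayesian and applies to all algorithms.

Zheng (2026) is closest to our upper bound. That work studies the supremum of the standardized posterior error over the whole domain. Its worst-case order is $\sqrt{\log\log t}$ for the SE kernel and $\sqrt{\log t}$ for every Matérn kernel. We instead bound the error at the maximizer. Zheng also controls near-optimal sets in expectation for smooth kernels, and reports a related diameter bound due to Ota.

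Several of our tools have earlier sources. Perturbing one Gaussian coordinate to study maximizers goes back at least to Kim and Pollard (1990). Random Fourier series built from widely separated blocks are classical (Kahane, 1985). Xu (2026) combines finite blocks into one kernel for a frequentist separation along a sequence of horizons. Contal et al. (2015) apply chaining to BO. Our Lemma D.1(a) is a standard selection-bias inequality of the kind studied by Russo and Zou (2016).

## 3 BCR Lower Bound for All Algorithms

Let $\mathcal X=[0,1]^d$ and $s\in[1,2)$. For odd $m$, define the Dirichlet kernel
$$D_m(u)=\prod_{l=1}^d\frac1m\sum_{|j|<m/2}e^{2\pi iju_l}.$$
Set $m_0=1$ and $m_{n+1}=3^{m_n}$. For $n\ge1$, let $\alpha_n=m_n^{-s}/\log m_n$, and let $\alpha_0^2=1-\sum_{n\ge1}\alpha_n^2>0$. Our kernel and horizons are
$$k(x,x')=\sum_{n\ge0}\alpha_n^2D_{m_n}(x-x'),\qquad N_n=\lceil\alpha_n^{-2}\log^{d+2}m_n\rceil. \tag{1}$$

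The components before the $n$-th are nearly constant around their joint maximizer. In that region, the $n$-th component takes polynomially many independent values. By time $N_n$, an algorithm has only polylogarithmic information about them.

### 3.1 Regret Analysis

The following lemma limits what adaptive search can gain from such a component.

**Lemma 3.1.** Let $m\ge27$ be odd, $u\sim\mathcal{GP}(0,D_m)$, and $\tilde y_t=\alpha u(x_t)+\epsilon_t$. Suppose that $x_t$ is a function of $\tilde y_1,\dots,\tilde y_{t-1}$ and of a random element $U$ independent of $u$ and the noise. Put $\tau=T\alpha^2/\sigma^2$. Then, for $t\le T$,
$$\mathbb E\,u(x_t)\le\sqrt{2\log(1+\tau)}+C\sqrt{\log\log m},$$
where $C$ depends only on $d$.

See Appendix A.2 for the proof. To leading order, $T$ noisy queries are worth no more than $1+\tau$ exact evaluations at independent points.

**Theorem 3.1.** The kernel (1) belongs to $\mathcal K_s$. Fix $\theta\in[0,c_s/4)$. As $n\to\infty$, uniformly over $N_n\le T\le N_n^{1+\theta}$,
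$$\mathrm{BCR}_T^*\ge\left(\frac{\sqrt{c_s}-2\sqrt\theta}{\sqrt{1+\theta}}-o(1)\right)\sigma\sqrt{T\gamma_T\log T}.$$

See Appendices A.1 and A.3 for the proof. The kernel does not depend on $T$, $\sigma$ or the algorithm. Taking $s=1$ and $\theta=0$ gives the constant $\sigma\sqrt d$.

## 4 Matching BCR Bounds for TS and PIMS

Following Takeno et al. (2024), we consider the random confidence parameters
$$\eta_t=\frac{g_t^*-\mu_{t-1}(z_t)}{\sigma_{t-1}(z_t)},\qquad \xi_t=\min_{x\in\mathcal X}\frac{g_t^*-\mu_{t-1}(x)}{\sigma_{t-1}(x)}\le\eta_t.$$

### 4.1 Regret Analysis

The next lemma is a continuous-domain counterpart of their Lemmas 3.2 and 4.1.

**Lemma 4.1.** Let $k\in\mathcal K_s$ with $s\in[1,2]$. For any algorithm generating $\mathcal D_{t-1}$ and all $t\ge16$,
$$\mathbb E[\eta_t^2]\le\frac{c_s}2\log t+C\log\log t.$$

See Appendix B for the proof. For $s=1$, the leading term is $(d/2)\log t$. The earlier proofs use $4d\log t$ for TS and $5d\log t$ for PIMS.

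**Theorem 4.1.** Let $k\in\mathcal K_s$ with $s\in[1,2]$. As $T\to\infty$, both TS and PIMS satisfy
$$\mathrm{BCR}_T\le(1+o(1))\,\sigma\sqrt{T\gamma_T\,(c_s\log T+C\log\log T)}.$$

*Proof.* Given $\mathcal D_{t-1}$, the paths $g_t$ and $f$ are independent and identically distributed. Hence $r_t=\mathbb E[g_t^*-\mu_{t-1}(x_t)]$. This equals $\mathbb E[\eta_t\sigma_{t-1}(x_t)]$ for TS and $\mathbb E[\xi_t\sigma_{t-1}(x_t)]$ for PIMS. Since $\xi_t\le\eta_t$, the Cauchy–Schwarz inequality gives, in both cases,
$$\mathrm{BCR}_T^2\le\sum_{t\le T}\mathbb E[\eta_t^2]\cdot\mathbb E\sum_{t\le T}\sigma_{t-1}^2(x_t).$$
Lemma 4.1 bounds the first factor; the terms with $t<16$ are bounded by Step 1 of its proof. The second factor is at most $(2+o(1))\sigma^2\gamma_T$ by Lemma D.2. ∎

Combining this with Theorem 3.1 at $\theta=0$ gives the exact constant. For $s=2$, the constant is zero and the upper bound alone suffices.

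**Corollary 4.1.** On $[0,1]^d$, for every $s\in[1,2]$ and $\sigma>0$,
$$\max_{k\in\mathcal K_s}\ \limsup_{T\to\infty}\frac{\mathrm{BCR}_T^*}{\sqrt{T\gamma_T\log T}}=\sigma\sqrt{\frac{d(2-s)}s}.$$
The same identity holds with $\mathrm{BCR}_T^*$ replaced by the BCR of TS or of PIMS.

### 4.2 Relationship with GP-UCB

PIMS coincides with GP-UCB run with the coefficient $\xi_t$ (Wang and Jegelka, 2017). Takeno et al. (2024) observed experimentally that $\xi_t$ is smaller than the prescribed coefficients of GP-UCB. Our results identify when it is smaller in order.

For every kernel in $\mathcal K_2$, Lemma 4.1 gives $\mathbb E[(\xi_t)_+^2]=O(\log\log t)$. This includes Matérn kernels with $\nu>2$, for which a confidence band valid over the whole domain and all designs needs a squared coefficient of order $\log t$ (Zheng, 2026).

For $s<2$, running PIMS with the kernel (1) gives
$$\limsup_{t\to\infty}\frac{\mathbb E[(\xi_t)_+^2]}{\log t}=\frac{c_s}2.$$
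Indeed, a smaller value, inserted into the proof of Theorem 4.1, would contradict Theorem 3.1.

## 5 BCR Bounds without the Logarithm

Theorem 3.1 leaves gaps between its intervals of horizons. We now show that no choice of kernel can close all the gaps. This section does not use stationarity.

### 5.1 Regret Analysis

The idea is to pay for the discretization once for a whole weighted sum of regrets. Let $v_t=\mathbb E[\sigma_{t-1}^2(x_t)]$.

**Lemma 5.1.** Suppose that Assumption 2.1 holds. For all $h\in(0,1)$ and deterministic weights $w_1,\dots,w_T\ge0$, TS satisfies
$$\sum_tw_tr_t\le\sqrt{2d\log(C/h)}\left(\sqrt{\sum_{t,t'}w_tw_{t'}\min\{v_t,v_{t'}\}}+Ch\sum_tw_t\right).$$

See Appendix C.1 for the proof. Since $\gamma_T/T\to0$ by Lemma D.2, we can define
$$T_j=\min\{T:\gamma_T/T\le e^{-j}\},\qquad j\ge1.$$
These horizons tend to infinity.

**Theorem 5.1.** Under Assumption 2.1, TS satisfies
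$$\limsup_{n\to\infty}\frac1n\sum_{j=1}^n\frac{\mathrm{BCR}_{T_j}^2}{T_j\gamma_{T_j}}\le2\coth(1/4)\,\sigma^2d<9\sigma^2d.$$
In particular, $\mathrm{BCR}_T\le3\sigma\sqrt{dT\gamma_T}$ for infinitely many $T$.

See Appendix C.2 for the proof. The known bound allows the $j$-th summand to have order $\log T_j=\Omega(j)$. Theorem 5.1 shows that the first $n$ summands total only $O(n)$. This order is sharp: for the kernel (1) with $s=1$, the $j$-th summand alone is at least $(1/(2e)-o(1))\sigma^2dj$ for infinitely many $j$ (Appendix C.3).

## 6 Conclusion

The continuous-domain bounds of Takeno et al. (2024) have the optimal order under their assumptions. The best leading constant is $\sigma\sqrt d$, and both TS and PIMS attain it. For any fixed kernel, however, TS avoids the logarithm at infinitely many horizons.

**Limitations and Future Works.** The hard kernel is deliberately irregular, and Corollary 4.1 is an asymptotic statement about the worst kernel in a class. It does not say that TS or PIMS is optimal for each kernel. We have not proved Theorem 5.1 for PIMS. We also do not know whether some stationary kernel forces $\Omega(\sqrt{T\gamma_T})$ regret at every horizon.

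## A Proof regarding the Lower Bound

All functions in this appendix are 1-periodic in each coordinate, and points are taken modulo 1. Constants $C$ depend only on $d$.

### A.1 Properties of the Kernel

A process $u\sim\mathcal{GP}(0,D_m)$ can be written as $u(x)=\vartheta^\top\varphi(x)$, where $\vartheta\sim\mathcal N(0,I_{m^d})$ and $\varphi(x)^\top\varphi(x')=D_m(x-x')$. We have $D_m(0)=1$, and $D_m(j/m)=0$ for $j\in\mathbb Z^d\setminus m\mathbb Z^d$. Hence, for every $z$,
$$\{\varphi(z+j/m):j\in\{0,\dots,m-1\}^d\}\text{ is an orthonormal basis.} \tag{2}$$

Bernstein's inequality states that $\|\partial_lp\|_\infty\le\pi m\|p\|_\infty$ for every trigonometric polynomial $p$ of degree less than $m/2$ in each coordinate. For an integer $L\ge1$, let $G_L$ be the grid of mesh $1/(Lm)$, which has $(Lm)^d$ points. If $[x]$ is a grid point nearest to $x$, then
$$|u(x)-u([x])|\le\frac{\pi d}{2L}\|u\|_\infty. \tag{3}$$
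Taking $L=4d$ gives $\|u\|_\infty\le2\max_{G_L}|u|$. By Lemma D.1(a),
$$\mathbb E\|u\|_\infty\le C\sqrt{\log m}\qquad(m\ge3). \tag{4}$$

Write $f=\sum_n\alpha_nu_n$ with independent $u_n\sim\mathcal{GP}(0,D_{m_n})$. The component $u_0$ is constant. By (4) and Bernstein's inequality,
$$\sum_{n\ge1}\alpha_n\mathbb E\|u_n\|_{C^1}\le C\sum_{n\ge1}\frac{m_n^{1-s}}{\sqrt{\log m_n}}<\infty.$$
Thus the series converges almost surely in $C^1$, and each $\partial_lf$ is a continuous centered GP. Lemma D.1(c) gives Assumption 2.1.

The frequencies of $u_n$ have norm at most $\pi\sqrt d\,m_n$, and $\sum_{n\ge1}\alpha_n^2m_n^{2s}=\sum_{n\ge1}\log^{-2}m_n<\infty$. Hence $k\in\mathcal K_s$.

### A.2 Proof of Lemma 3.1

Let $L=\lceil\log m\rceil$ and $G=G_L$. Let $\mathcal G_i$ be the σ-field generated by $U,\tilde y_1,\dots,\tilde y_i$, and put
$$\nu_i(x)=\mathbb E[u(x)\mid\mathcal G_i],\qquad q_i(x)=1-\operatorname{Var}(u(x)\mid\mathcal G_i).$$
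With $H_i=(\alpha/\sigma)^2\sum_{j\le i}\varphi(x_j)\varphi(x_j)^\top$, we have
$$q_i(x)=\varphi(x)^\top\bigl(I-(I+H_i)^{-1}\bigr)\varphi(x)\le\varphi(x)^\top H_i\varphi(x).$$
The grid $G$ is a union of $L^d$ sets of the form in (2). Hence $\sum_{x\in G}q_i(x)\le L^d\operatorname{tr}H_i\le L^d\tau$ for $i\le T$, and so
$$\#\{x\in G:q_{t-1}(x)>1/L\}\le L^{d+1}\tau. \tag{5}$$

For fixed $x$, the variable $q_i(x)$ is $\mathcal G_{i-1}$-measurable and nondecreasing in $i$. Given $\mathcal G_{i-1}$, the increment $\nu_i(x)-\nu_{i-1}(x)$ is $\mathcal N(0,q_i(x)-q_{i-1}(x))$.

Split $\nu_{t-1}(x)=A(x)+B(x)$, where $A(x)$ sums the increments with $q_i(x)\le1/L$ and $B(x)$ sums the others. Let $Q_A(x)\le1/L$ and $Q_B(x)\le1$ be the corresponding sums of conditional variances. The split is predictable, so for every $\lambda>0$,
$$\mathbb E\,e^{\lambda A(x)-\lambda^2Q_A(x)/2}=\mathbb E\,e^{\lambda B(x)-\lambda^2Q_B(x)/2}=1. \tag{6}$$
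Lemma D.1(a) gives $\mathbb E\max_GA\le\sqrt{2d\log(Lm)/L}\le C$.

Let $E_x=\{q_{t-1}(x)>1/L\}$. Outside $E_x$, both $B(x)$ and $Q_B(x)$ vanish. Subtracting $\Pr(E_x^c)$ from (6) and using $Q_B\le1$ gives
$$\mathbb E[e^{\lambda B(x)}\mathbf 1_{E_x}]\le e^{\lambda^2/2}\Pr(E_x).$$
Summing over $G$ and using (5), we obtain
$$\mathbb E\,e^{\lambda\max_GB}\le1+e^{\lambda^2/2}L^{d+1}\tau\le e^{\lambda^2/2}L^{d+1}(1+\tau).$$
Jensen's inequality and optimization over $\lambda$ yield
$$\mathbb E\max_GB\le\sqrt{2\log(1+\tau)}+\sqrt{2(d+1)\log L}.$$

Finally, $x_t$ is $\mathcal G_{t-1}$-measurable. By (3) and (4),
$$\mathbb E\,u(x_t)\le\mathbb E\,\nu_{t-1}([x_t])+C\le\mathbb E\max_GA+\mathbb E\max_GB+C.\qquad∎$$

### A.3 Proof of Theorem 3.1

Write $m=m_n$, $\alpha=\alpha_n$, $N=N_n$ and $\tau=T\alpha^2/\sigma^2$. Decompose
$$f=F+\alpha u_n+R,\qquad F=\sum_{j<n}\alpha_ju_j,\qquad R=\sum_{j>n}\alpha_ju_j.$$
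By (4), $\mathbb E\|F\|_\infty\le C$ and $\mathbb E\|R\|_\infty\le C3^{-m}=o(\alpha)$. Also, $m_{n-1}\le\log m$ and $\log N=(2s+o(1))\log m$.

**The maximum.** Let $z$ maximize $F$. By periodicity, $\nabla F(z)=0$. Put
$$J=\lceil m\sqrt\alpha/\log m\rceil\le m,\qquad P=\{z+j/m:j\in\{0,\dots,J-1\}^d\}.$$
Each point of $P$ is within $\sqrt\alpha/\log m$ of $z$ in every coordinate. Applying Bernstein's inequality twice bounds the second derivatives of $F$ by $\pi^2(\log m)^2\|F\|_\infty$. Therefore $F\ge F(z)-C\alpha\|F\|_\infty$ on $P$.

By (2), conditionally on $F$, the values of $u_n$ on $P$ are $J^d$ independent standard Gaussians. Since $J=m^{1-s/2+o(1)}$, we have $2\log J^d=(c_s/2+o(1))\log N$. Lemma D.1(d) gives
$$\mathbb Ef(x^*)\ge\mathbb EF(z)+\alpha\bigl(\sqrt{c_s/2}-o(1)\bigr)\sqrt{\log N}.$$

**The queries.** Consider any algorithm. Let $U$ consist of $F$, $R$ and the algorithm's random seed, and put $\tilde y_t=y_t-F(x_t)-R(x_t)$. Lemma 3.1 applies, so for $t\le T$,
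$$\mathbb Ef(x_t)\le\mathbb EF(z)+\alpha\sqrt{2\log(1+\tau)}+o(\alpha\sqrt{\log N}).$$
Subtracting and summing, we obtain, uniformly over all $T\ge1$,
$$\mathrm{BCR}_T^*\ge T\alpha\left[\bigl(\sqrt{c_s/2}-o(1)\bigr)\sqrt{\log N}-\sqrt{2\log(1+\tau)}\right]. \tag{7}$$

**The MIG.** For positive semidefinite matrices, $\log\det(I+M_1+M_2)\le\log\det(I+M_1)+\operatorname{tr}M_2$. The kernel of $F$ has rank at most $m_{n-1}^d\le\log^dm$. Hence
$$\gamma_T\le\tfrac12(\log m)^d\log(1+T/\sigma^2)+\frac T{2\sigma^2}\sum_{j\ge n}\alpha_j^2.$$
For $N\le T\le N^{1+\theta}$, the first term is $O(\log^{d+1}m)$, whereas $\tau\ge\sigma^{-2}\log^{d+2}m$. Therefore
$$\gamma_T\le(1+o(1))\,\tau/2. \tag{8}$$

On this range of $T$, we have $\log(1+\tau)\le(\theta+o(1))\log N$ and $\log N\ge(\log T)/(1+\theta)$. By (8), $T\alpha=\sigma\sqrt{T\tau}\ge(1-o(1))\sigma\sqrt{2T\gamma_T}$. Substituting these three bounds into (7) proves the theorem. ∎

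## B Proof regarding TS and PIMS

This appendix uses only path continuity and the spectral moment condition. Derivatives of $f$ are understood in mean square.

We may assume that the support of $\Lambda$ spans $\mathbb R^d$. Otherwise, $f$, $\mu_t$ and $\sigma_t$ depend only on the projection of $x$ onto the span. We then work on the projected domain, whose dimension is smaller. If the span is $\{0\}$, then $\eta_t$ is standard Gaussian and Lemma 4.1 is immediate.

### B.1 Near-Optimal Sets

Let $\mathcal X(\Delta)=\{x\in\mathcal X:f(x)\ge f(x^*)-\Delta\}$, and set $\operatorname{diam}\emptyset=0$.

**Lemma B.1.** There are finitely many closed balls $B_i$, centered in $\mathcal X$ and covering it, such that $\mathbb E\operatorname{diam}(\mathcal X(\Delta)\cap B_i)\le C\sqrt\Delta$ for all $i$ and $\Delta>0$.

*Proof.* Let $\zeta$ be a standard Gaussian variable that is jointly Gaussian with $f$, and put $\psi(x)=\mathbb E[\zeta f(x)]$. Then $|\psi|\le1$, and $f^\perp=f-\zeta\psi$ is independent of $\zeta$. The function $M(y)=\max_{\mathcal X}(f^\perp+y\psi)$ is 1-Lipschitz.

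For $x,x'\in\mathcal X(\Delta)$ and $u>0$,
$$M(\zeta+u)\ge M(\zeta)-\Delta+u\psi(x),\qquad M(\zeta-u)\ge M(\zeta)-\Delta-u\psi(x').$$
Given $f^\perp$, the function $u\mapsto\mathbb EM(\zeta+u)$ has second derivative $\mathbb E[\zeta M'(\zeta+u)]\le1$. Hence $\mathbb E[M(\zeta+u)+M(\zeta-u)-2M(\zeta)]\le u^2$. Adding the two inequalities and taking $u=\sqrt\Delta$ gives
$$\mathbb E\sup_{x,x'\in\mathcal X(\Delta)}|\psi(x)-\psi(x')|\le3\sqrt\Delta. \tag{9}$$

The function $\kappa$ is $C^2$. Its Hessian at zero, $-\int\omega\omega^\top\Lambda(d\omega)$, is nonsingular. Thus there are $c,\rho_0>0$ such that
$$\|\nabla\kappa(y)-\nabla\kappa(y')\|\ge c\|y-y'\|\qquad\text{whenever }\|y\|,\|y'\|\le\rho_0.$$
Cover $\mathcal X$ by finitely many balls $B_i$ of radius $\rho_0$, with centers $p_i\in\mathcal X$. Apply (9) with $\zeta$ proportional to $\partial_lf(p_i)$, for which $\psi$ is a nonzero constant multiple of $\partial_l\kappa(\cdot-p_i)$. Summing over $l\le d$ proves the claim. ∎

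### B.2 Proof of Lemma 4.1

Put $\ell=\log t$ and $Z(x)=(f(x)-\mu_{t-1}(x))/\sigma_{t-1}(x)$. The variables $\eta_t$ and $Z(x^*)$ have the same distribution. Given $\mathcal D_{t-1}$, the process $Z$ is centered Gaussian with unit variance. Let $\rho(x,x')^2=\mathbb E_t(Z(x)-Z(x'))^2$.

**Step 1: bounds on the whole domain.** By Lemma 4.2 of Takeno et al. (2024),
$$\sigma_{t-1}(x)\ge\underline\sigma:=\sigma/\sqrt{\sigma^2+t}\qquad\text{for all }x.$$
The posterior covariance is dominated by the prior covariance, so $\rho(x,x')\le2L_k\|x-x'\|/\underline\sigma$. Thus $\mathcal X$ has a $u$-net for $\rho$ of size at most $(C\sqrt t/u)^d$ whenever $u\le2$.

By Lemma D.1(b) and (c), $\sup|Z|$ has conditional moments bounded uniformly over the data, for each $t\ge1$. For $t\ge16$ and any fixed $A>0$, the same results give
$$\mathbb E_t\sup_{\mathcal X}Z^4\le C\ell^2,\qquad \mathbb E_t\sup_{\rho(x,x')\le A/\ell}|Z(x)-Z(x')|\le C_A\,\ell^{-1/2}. \tag{10}$$

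**Step 2: a set determined by the data that contains $x^*$.** Let $\hat x_i$ maximize $\mu_{t-1}-\ell\sigma_{t-1}$ on $B_i\cap\mathcal X$. Let $\delta$ range over the $O(\ell)$ numbers $1,\frac12,\frac14,\dots$ that are at least $\underline\sigma$. Define
$$S_{i,\delta}=\{x\in\mathcal X:\delta/2<\sigma_{t-1}(x)\le\delta,\ \|x-\hat x_i\|\le\ell^4\sqrt\delta\},\qquad S=\bigcup_{i,\delta}S_{i,\delta}.$$
The set $S$ is nonempty and is determined by $\mathcal D_{t-1}$.

Let $E$ be the event that $\sup|Z|\le\ell$ and that $\operatorname{diam}(\mathcal X(2\ell\delta)\cap B_i)\le\ell^4\sqrt\delta$ for all $i$ and $\delta$. Markov's inequality, (10) and Lemma B.1 give
$$\Pr(E^c)\le C\ell^{-2}+C\ell\cdot\ell^{1/2}\ell^{-4}\le C\ell^{-2}.$$

On $E$, choose $i$ and $\delta$ with $x^*\in B_i$ and $\delta/2<\sigma_{t-1}(x^*)\le\delta$. Then
$$f(\hat x_i)\ge(\mu_{t-1}-\ell\sigma_{t-1})(\hat x_i)\ge(\mu_{t-1}-\ell\sigma_{t-1})(x^*)\ge f(x^*)-2\ell\delta.$$
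Both $\hat x_i$ and $x^*$ therefore lie in $\mathcal X(2\ell\delta)\cap B_i$. Hence $x^*\in S$ on $E$.

**Step 3: covering $S$.** Cover $S_{i,\delta}$ by Euclidean balls of radius $h=(\delta/\ell)^{1/s}$ centered in $S_{i,\delta}$. Since $\delta\ge\underline\sigma$, the number of balls needed is at most
$$\bigl(1+2\ell^4\sqrt\delta/h\bigr)^d\le\bigl(3\ell^5\delta^{1/2-1/s}\bigr)^d\le\ell^C\,t^{c_s/4}.$$

Consider one such ball, with center $p$. The inequality $|e^{iy}-1-iy|\le2|y|^s$ gives
$$\mathbb E\bigl(f(x)-f(p)-\nabla f(p)^\top(x-p)\bigr)^2\le4\|x-p\|^{2s}\int\|\omega\|^{2s}\Lambda(d\omega).$$
The posterior variance of this remainder obeys the same bound.

In the conditional $L^2$ space, let $V$ be the span of the posterior-centered versions of $f(p),\partial_1f(p),\dots,\partial_df(p)$. For $x\in S_{i,\delta}$ in the ball, the unit vector $Z(x)$ lies within $Ch^s/\delta=C/\ell$ of $V$. Its projection lies in the unit ball of $V$, which has a $(1/\ell)$-net of size at most $(3\ell)^{d+1}$.

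Taking the union over all balls and all pairs $(i,\delta)$, we can partition $S$ into at most $K=\ell^Ct^{c_s/4}$ sets of $\rho$-diameter at most $C/\ell$.

**Step 4: the second moment.** Choose one point from each set. Lemma D.1(a) and (10) give
$$\mathbb E_t\sup_S|Z|\le\sqrt{2\log(2K)}+C\ell^{-1/2}.$$
By Lemma D.1(c), the conditional variance of this supremum is at most 4. Hence $\mathbb E_t\sup_SZ^2\le(c_s/2)\ell+C\log\ell$. Finally,
$$\mathbb EZ(x^*)^2\le\mathbb E\sup_SZ^2+\sqrt{\mathbb E\bigl[\sup_{\mathcal X}Z^4\bigr]\Pr(E^c)}\le\frac{c_s}2\ell+C\log\ell.\qquad∎$$

## C Proof regarding the Bound without the Logarithm

### C.1 Proof of Lemma 5.1

Under TS, $x_t$ and $x^*$ have the same distribution given $\mathcal D_{t-1}$. Therefore
$$r_t=\mathbb E[f(x^*)-\mu_{t-1}(x^*)],\qquad v_t=\mathbb E[\sigma_{t-1}^2(x^*)].$$
In particular, $v_t$ is nonincreasing.

Put $W_t=\sum_{i\le t}w_i$. For fixed $x$, define $Y(x)$ and $Q(x)$ below; in each line, the second expression follows by summation by parts:
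$$Y(x)=\sum_tw_t\bigl(f(x)-\mu_{t-1}(x)\bigr)=\sum_{t<T}W_t(\mu_t-\mu_{t-1})(x)+W_T(f-\mu_{T-1})(x),$$
$$Q(x)=\sum_{t,t'}w_tw_{t'}\sigma_{\max\{t,t'\}-1}^2(x)=\sum_{t<T}W_t^2(\sigma_{t-1}^2-\sigma_t^2)(x)+W_T^2\sigma_{T-1}^2(x).$$

Given $\mathcal D_{t-1}$ and $x_t$, the increment $(\mu_t-\mu_{t-1})(x)$ is centered Gaussian with variance $(\sigma_{t-1}^2-\sigma_t^2)(x)$. Given $\mathcal D_{T-1}$, the residual $(f-\mu_{T-1})(x)$ is centered Gaussian with variance $\sigma_{T-1}^2(x)$. Successive conditioning yields $\mathbb E\,e^{\lambda Y(x)-\lambda^2Q(x)/2}=1$.

Take a deterministic $h$-net of $\mathcal X$ of size at most $(C/h)^d$, with $C\ge e$. Let $[x^*]$ be a net point nearest to $x^*$. By Lemma D.1(a),
$$\mathbb EY([x^*])\le\sqrt{2d\log(C/h)\,\mathbb EQ([x^*])}.$$

The Lipschitz constant of $f$ is integrable, and $\operatorname{Lip}(\mu_{t-1})\le\mathbb E_t\operatorname{Lip}(f)$. Hence
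$$\sum_tw_tr_t=\mathbb EY(x^*)\le\mathbb EY([x^*])+ChW_T.$$
Since the posterior covariance is dominated by the prior covariance, each $\sigma_t$ is $L_k$-Lipschitz. Minkowski's inequality gives
$$\sqrt{\mathbb EQ([x^*])}\le\sqrt{\mathbb EQ(x^*)}+L_khW_T.$$
Finally, $\mathbb EQ(x^*)=\sum_{t,t'}w_tw_{t'}\min\{v_t,v_{t'}\}$. Combining these bounds proves the lemma. ∎

### C.2 Proof of Theorem 5.1

Fix $\varepsilon>0$. By Lemma D.2, there is $j_0$ such that
$$\frac1{T_j}\sum_{t\le T_j}v_t\le(2+\varepsilon)\sigma^2e^{-j}\qquad(j\ge j_0).$$
Below, $j$ and $l$ range over $\{j_0,\dots,n\}$. Define the deterministic quantities
$$b_j=\frac{e^{j/2}\,\mathrm{BCR}_{T_j}}{T_j},\qquad B^2=\sum_jb_j^2,\qquad w_t=\sum_j\frac{b_je^{j/2}}{T_j}\mathbf 1\{t\le T_j\}.$$
Then $\sum_tw_tr_t=B^2$, and the Cauchy–Schwarz inequality gives $\sum_tw_t\le CBe^{n/2}$.

An average of minima is at most the minimum of the averages. Therefore
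$$\sum_{t,t'}w_tw_{t'}\min\{v_t,v_{t'}\}\le(2+\varepsilon)\sigma^2\sum_{j,l}b_jb_le^{-|j-l|/2}\le(2+\varepsilon)\sigma^2\coth(1/4)\,B^2.$$
The last step uses $2b_jb_l\le b_j^2+b_l^2$ and $\sum_{i\in\mathbb Z}e^{-|i|/2}=\coth(1/4)$.

Apply Lemma 5.1 with $h=e^{-n/2}/n$, so that $2d\log(C/h)=(1+o(1))dn$. This gives
$$B^2\le\sqrt{(1+o(1))dn}\,\Bigl(\sigma\sqrt{(2+\varepsilon)\coth(1/4)}+C/n\Bigr)B.$$
Hence $\limsup_nB^2/n\le(2+\varepsilon)\coth(1/4)\,\sigma^2d$.

For large $j$, minimality of $T_j$ gives $\gamma_{T_j}\ge\gamma_{T_j-1}>e^{-j}(T_j-1)$. Thus
$$\frac{\mathrm{BCR}_{T_j}^2}{T_j\gamma_{T_j}}\le\frac{T_j}{T_j-1}\,b_j^2=(1+o(1))\,b_j^2.$$
Finitely many initial terms do not affect the limiting average. Letting $\varepsilon\downarrow0$ proves the first claim. Since $2\coth(1/4)<8.2$, infinitely many summands are at most $9\sigma^2d$. ∎

### C.3 Sharpness of the Order

Take the kernel (1) with $s=1$. Let $j$ be the largest integer with $e^{-j}\ge\alpha_n^2/\sigma^2$, so that $j=(1+o(1))\log N_n$. For large $n$, (8) gives $T_j\le N_n$. By (7) and the definition of $T_j$,
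$$\frac{\mathrm{BCR}_{T_j}^2}{T_j^2}\ge\Bigl(\frac d2-o(1)\Bigr)\alpha_n^2\,j,\qquad \frac{\gamma_{T_j}}{T_j}\le e^{-j}<\frac{e\,\alpha_n^2}{\sigma^2}.$$
Their ratio is at least $(1/(2e)-o(1))\sigma^2dj$.

## D Auxiliary Lemmas

**Lemma D.1 (Standard inequalities).**

(a) Suppose that $Q_i\ge0$ and $\mathbb E\,e^{\lambda Y_i-\lambda^2Q_i/2}\le1$ for all $\lambda>0$ and $i\le K$. Then every random index $I$ satisfies $\mathbb EY_I\le\sqrt{2\,\mathbb E[Q_I]\log K}$.

(b) (Dudley) Let $Z$ be a continuous centered GP on a compact set, with $L^2$ distance $\rho$ and covering numbers $K(u)$. For a universal constant $C$,
$$\mathbb E\sup_{\rho(x,x')\le\delta}|Z(x)-Z(x')|\le C\int_0^\delta\sqrt{\log K(u)}\,du.$$

(c) (Borell–TIS) Let $Z$ be a separable, almost surely bounded, centered GP with variance at most $v$, and let $M=\sup|Z|$. Then $\mathbb EM<\infty$ and $\Pr(|M-\mathbb EM|>u)\le2e^{-u^2/(2v)}$.

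(d) The expected maximum of $K$ independent standard Gaussians is $(1+o(1))\sqrt{2\log K}$ as $K\to\infty$.

For (a), Jensen's inequality gives $\lambda\mathbb EY_I-\lambda^2\mathbb EQ_I/2\le\log K$, and we optimize over $\lambda$. Parts (b)–(d) are classical; for (b) and (c), see Adler and Taylor (2007, Chapters 1 and 2).

**Lemma D.2.** Under Assumption 2.1, $\gamma_T=o(T)$. Moreover, uniformly over all query sequences,
$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le(2+o(1))\,\sigma^2\gamma_T.$$

*Proof.* Posterior variances depend only on the queries, so we may treat the queries as fixed. Fix $u>0$, and partition $\mathcal X$ into finitely many cells with $L_k^2\operatorname{diam}^2\le u/2$.

Suppose that a cell contains at least $2\sigma^2/u$ earlier queries. The average of their observations estimates $f$ at any point of that cell with mean squared error at most $u$. Hence at most $C_u$ iterations have $\sigma_{t-1}^2(x_t)>u$, where $C_u$ depends on neither $T$ nor the sequence.

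We use the identity (Srinivas et al., 2010, Lemma 5.3)
$$\sum_{t\le T}\log\bigl(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\bigr)=\log\det(I+\sigma^{-2}K_T).$$
It gives $2\sigma^2\gamma_T\le C_u+Tu$. Since $u$ is arbitrary, $\gamma_T=o(T)$.

For $0\le v\le u$, we have $v\le(\sigma^2+u)\log(1+v/\sigma^2)$. Therefore
$$\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_u+2(\sigma^2+u)\gamma_T.$$
Repeating one query shows that $\gamma_T\ge\frac12\log(1+T/\sigma^2)\to\infty$. Dividing by $\gamma_T$, letting $T\to\infty$, and then letting $u\downarrow0$ completes the proof. ∎
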